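\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\M}{\mathcal M}

\title{Power Laws in the Steady State of the Weakly Non-Reciprocal\\ Pure Spherical $p$-Spin Model at Zero Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the zero temperature dynamics of the pure spherical $p$-spin model, $p\ge3$, from a random start and in the thermodynamic limit, when the symmetry parameter $\eta=1-\eps$ of the couplings is slightly below one. Suppose that the Lagrange multiplier converges at long times, or only fluctuates by $O(\eps)$. We prove that its distance from marginal stability is then of order $\eps$, the time-averaged squared velocity is of order $\eps^{5/2}$, and the Lyapunov exponent is of order $\eps$. When the multiplier converges we also determine the correlation function, up to an error that vanishes with $\eps$. It is an explicit exponential function of the dissipated energy, with a mean relaxation time of order $\eps^{-3/2}$. The exponents for the multiplier, the velocity and the relaxation time had been found numerically or by scaling arguments. We do not prove that the multiplier converges. With no assumption on its behaviour, we prove the lower bounds $\eps$ and $\eps^{5/2}$ for the first two quantities, and upper bounds with exponents $12/13$ and $30/13$.
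\end{abstract}

\section{Introduction}

Large systems of randomly coupled differential equations serve as models of neural, ecological and biochemical networks. With symmetric couplings they descend a rough energy landscape, slow down indefinitely and age \cite{CK}. In the applications the couplings are never exactly symmetric. It has long been argued that any asymmetry interrupts ageing \cite{HGS,CS,CKLP}, and this raises a quantitative question: how slow is the steady state that takes its place?

Bravi, Sollich and Opper \cite{BSO} addressed this question for a linear drift, as a test of their extended Plefka expansion. For symmetry parameter $\eta=1-\eps$ and critical damping, they found that the power spectrum leaves its symmetric form below a frequency of order $\eps^2$. The linear spherical model is similarly solvable \cite{CS,GL}. They also observed that for the $p$-spin model their expansion returns the dynamical TAP equations of Biroli \cite{Biroli}. For $p\ge3$ the mean field equations are still closed, but the memory kernel depends on the correlation function, and a Laplace transform no longer solves them.

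These nonlinear equations were studied numerically by Cugliandolo, Kurchan, Le Doussal and Peliti \cite{CKLP}. Berthier, Barrat and Kurchan \cite{BBK} used equations of this type as a theory of shear thinning in glasses, and carried out a scaling analysis at weak drive. For the noiseless dynamics, Fournier, Pacco, Ros and Urbani \cite{FPRU} found by data collapse that the distance from marginal stability scales as $\eps$ and the characteristic time as $\eps^{-3/2}$, in agreement with \cite{BBK}. Fournier and Urbani \cite{FU} then found that the squared velocity scales as $\eps^{5/2}$ and that the Lyapunov exponent is positive.

We know of no proof of these power laws. For symmetric couplings the mean field equations were derived rigorously in \cite{BDG}, and Sellke \cite{Sellke} proved that low temperature dynamics approaches the threshold energy. Auffinger and Biswas \cite{AB} derive the limiting equations for non-reciprocally coupled spherical spin glasses, which is a different model. The equilibria of the present model have been counted \cite{Fyodorov,Kivimae}, but their statistics do not appear to determine the steady state \cite{FPRU}.

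Our aim is to prove the three power laws, together with a fourth for the Lyapunov exponent, for every $p\ge3$. We assume that one scalar observable, the Lagrange multiplier, settles at long times. We make no scaling ansatz, and we do not assume time translation invariance or a fluctuation-dissipation relation. Write $\sigma$ for the distance from marginal stability, $\Phi$ for the squared velocity, $\tau$ for the relaxation time and $\Lambda$ for the Lyapunov exponent. In outline, the proof establishes the chain
\begin{equation}\label{chain}
\sigma^{5/2}\ \lesssim\ \Phi\ \asymp\ \frac{\eps}{\tau}\ \lesssim\ \eps\,\sigma^{1/2}\Lambda\ \lesssim\ \eps\,\sigma^{3/2}\ \lesssim\ \sigma^{5/2}.
\end{equation}
Since the chain closes, each inequality is sharp up to a constant, and all four exponents follow.

Section \ref{sec:model} defines the model and states the results. In section \ref{sec:eff} we write the thermodynamic limit as a flow on a space of trees and obtain the last two steps of \eqref{chain}. Section \ref{sec:speed} derives the first step from the response function. Section \ref{sec:static} analyses the states near the threshold energy, which gives the two remaining steps. These estimates are combined in section \ref{sec:quant}.

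\section{Model and main results}\label{sec:model}

\subsection{Motivation and setup}

Fix $p\ge3$ and put $d=p-1$. On $\mathbb R^N$ we use the inner product $\ip xy=N^{-1}\sum_ix_iy_i$ and its norm $|x|$. The dynamics on the sphere $|x|=1$ is
\begin{equation}\label{dyn}
\dot x_i=-\lambda(t)x_i+\phi_i(x),\qquad \lambda(t)=\ip{x(t)}{\phi(x(t))}.
\end{equation}
The drift $\phi$ is a centred Gaussian field with covariance
\begin{equation}\label{cov}
\mathbb E\,\phi_i(x)\phi_j(y)=\delta_{ij}\ip xy^d+\frac{\eta d}{N}\ip xy^{d-1}y_ix_j ,\qquad \eta=1-\eps\in[\tfrac12,1).
\end{equation}
This is the model of \cite{CKLP} at zero temperature. The drift is $\sqrt\eta$ times the gradient of a $p$-spin Hamiltonian, plus $\sqrt\eps$ times a field with independent components. For $d=1$, equation \eqref{cov} would describe the coupling matrix of \cite{BSO}. Initial conditions are independent of $\phi$.

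All observables below are limits in probability as $N\to\infty$ at fixed times; they exist by proposition \ref{prop:limit}. Besides $\lambda(t)$ we consider
\[
C(t,s)=\ip{x(t)}{x(s)},\qquad \Phi(t)=|\dot x(t)|^2,\qquad \sigma(t)=(1+\eta)\sqrt d-\lambda(t).
\]
The number $(1+\eta)\sqrt d$ is the right edge of the elliptic spectrum of the Jacobian of $\phi$. Thus $\sigma$ is the distance from marginal stability, and it is positive on the unstable side.

To measure chaos, run two copies of \eqref{dyn} with the same drift and with initial overlap $u\in[0,1]$. Let $q_t(u)$ be their overlap at time $t$. Then
\[
S(t)=\lim_{u\uparrow1}\frac{1-q_t(u)}{1-u}
\]
is the amplification of the squared distance between nearby trajectories. As in \cite{FU}, the limit $N\to\infty$ is taken first. We define
\[
\Lambda(t)=\frac{\ln S(t)}{2t},\qquad \overline\Phi(t)=\frac1t\int_0^t\Phi(s)\,ds,\qquad \gamma=\sqrt d\;\frac{d-1}{d+1}.
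\]
The constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $p$ unless stated otherwise. How large a ``sufficiently large'' time must be may depend on $\eps$.

\subsection{Power laws}

The first result needs no assumption on the long-time behaviour.

\begin{theorem}\label{thm:general}
There is $\eps_0(p)>0$ such that the following holds for $0<\eps\le\eps_0$. For all $t$ one has $\sigma(t)\ge\gamma\eps$, and for all sufficiently large $t$
\[
\sigma(t)\lesssim\eps^{12/13},\qquad \eps^{5/2}\lesssim\overline\Phi(t)\lesssim\eps^{30/13}.
\]
\end{theorem}

The lower bounds are sharp as soon as the Lagrange multiplier settles.

\begin{theorem}\label{thm:main}
Fix $K\ge0$. There is $\eps_0(p,K)>0$ such that, if $0<\eps\le\eps_0$ and
\begin{equation}\label{settle}
\limsup_{t\to\infty}\lambda(t)-\liminf_{t\to\infty}\lambda(t)\le K\eps ,
\end{equation}
then for all sufficiently large $t$
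\[
\sigma(t)\asymp\eps,\qquad \overline\Phi(t)\asymp\eps^{5/2},\qquad \Lambda(t)\asymp\eps ,
\]
with constants depending only on $p$ and $K$.
\end{theorem}

Condition \eqref{settle} holds with $K=0$ if $\lambda(t)$ converges, as it does in the numerical solutions of \cite{FPRU}. The conclusion $\sigma\asymp\eps$ itself implies \eqref{settle} for some $K$.

\begin{theorem}\label{thm:corr}
Let $0<\eps\le\eps_0(p)$ and suppose that $\lambda(t)$ converges. Then for all sufficiently large $s$ and all $t\ge s$
\begin{equation}\label{law}
C(t,s)=\exp\Big(-\frac1{\gamma\eps}\int_s^t\Phi(r)\,dr\Big)+O(\eps^{1/60}).
\end{equation}
The mean relaxation time $\gamma\eps/\overline\Phi(t)$ is of order $\eps^{-3/2}$ for large $t$. If $\Phi(t)$ also converges, to $\Phi_\infty$, then in the same range of times
\[
C(t,s)=e^{-(t-s)/\tau}+O(\eps^{1/60}),\qquad \tau=\frac{\gamma\eps}{\Phi_\infty}\asymp\eps^{-3/2}.
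\]
\end{theorem}

The exponent $1/60$ has not been optimized.

\section{Effective dynamics in the thermodynamic limit}\label{sec:eff}

\subsection{Dynamics on trees}

Trees are a familiar basis for the iterates of mean field algorithms \cite{BLM,JP}. We use them as coordinates for the whole limiting flow.

Let $\mathcal T$ be the smallest set that contains a single leaf $\bullet$ and is closed under forming ordered $d$-tuples $T=(T_1,\dots,T_d)$. Let $n(T)\ge1$ be the number of leaves of $T$. On $\mathcal H=\ell^2(\mathcal T)$ define a polynomial map $z$ by
\[
z(x)_\bullet=0,\qquad z(x)_{(T_1,\dots,T_d)}=x_{T_1}\cdots x_{T_d}.
\]
Write $Dz(x)^*$ for the adjoint of its derivative. Then
\begin{equation}\label{zrules}
\ip{z(x)}{z(y)}=\ip xy^d,\qquad Dz(x)^*z(y)=d\ip xy^{d-1}y,\qquad Dz(x)^*e_\bullet=0 ,
\end{equation}
where $e_\bullet$ is the unit vector at $\bullet$. Put $E(x)=\ip x{z(x)}$ and
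\begin{equation}\label{phi}
\phi(x)=z(x)+\eta\,Dz(x)^*x=\eta\nabla E(x)+\eps z(x).
\end{equation}
The term $z(x)$ represents the effective coloured noise, and $\eta\,Dz(x)^*x$ the memory term. Consider the equation
\begin{equation}\label{flow}
\dot x=-\lambda x+\phi(x),\qquad \lambda=\ip x{\phi(x)}=(1+\eta d)E(x),\qquad x(0)=e_\bullet .
\end{equation}
Its solution stays on the unit sphere and so exists for all times. The coordinates of the solution are non-negative, because $\phi$ preserves non-negative vectors.

\begin{proposition}\label{prop:limit}
As $N\to\infty$, the quantities $\lambda(t)$, $C(t,s)$ and $\Phi(t)$ of \eqref{dyn} converge in probability to those of \eqref{flow}. The overlap of two copies converges to
\[
q_t(u)=\sum_Tx_T(t)^2\,u^{n(T)}.
\]
\end{proposition}

The proof is in appendix \ref{app}. From now on $x(t)$ denotes the solution of \eqref{flow}.

\subsection{Response and correlation}

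Let $R$ solve $R(s,s)=1$ and
\begin{equation}\label{Req}
\partial_tR(t,s)=-\lambda(t)R(t,s)+\int_s^tM(t,r)R(r,s)\,dr,\qquad M(t,r)=\eta d\,C(t,r)^{d-1}R(t,r).
\end{equation}
The solution is a convergent sum over non-crossing pairings $\pi$ of $\{1,\dots,2k\}$ \cite{GM}:
\begin{equation}\label{pairings}
R(t,s)=e^{-\int_s^t\lambda}\sum_{k\ge0}\sum_\pi\int_{s<s_1<\dots<s_{2k}<t}\ \prod_{(i,j)\in\pi}\eta d\,C(s_j,s_i)^{d-1}.
\end{equation}
To check this, split each pairing at the partner of its last point. All terms are non-negative.

Set $\tilde x(t)=R(t,0)e_\bullet+\int_0^tR(t,s)z(x(s))\,ds$. By \eqref{zrules} and \eqref{Req}, the difference $h=x-\tilde x$ obeys
\[
\dot h=-\lambda h+\eta Dz(x)^*h+\int_0^tM(t,r)h(r)\,dr,\qquad h(0)=0 .
\]
Hence $x=\tilde x$. Taking the inner product of \eqref{flow} with $x(s)$ now gives
\begin{equation}\label{Ceq}
\partial_tC(t,s)=-\lambda(t)C(t,s)+\int_0^tM(t,r)C(r,s)\,dr+\int_0^sC(t,r)^dR(s,r)\,dr .
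\end{equation}
Equations \eqref{Req} and \eqref{Ceq} are the mean field equations of \cite{CKLP}. For $t\ge s$, the function $C(\cdot,s)$ solves the same linear equation as $R(\cdot,s)$, with the same initial value and an extra non-negative source. Therefore
\begin{equation}\label{Rbound}
0\le R(t,s)\le C(t,s)\le1 .
\end{equation}

\subsection{Three exact relations}

\paragraph{Energy balance.}
For any $C^1$ path in $\mathcal H$ define the normalized work of the non-conservative force,
\[
W(s,t)=\frac1\gamma\int_s^t\ip{\dot x}{z(x)}\,dr .
\]
For the flow, $\ip{\dot x}x=0$ and \eqref{phi} give $\Phi=\eta\dot E+\eps\ip{\dot x}{z(x)}$. Equivalently,
\begin{equation}\label{balance}
\int_s^t\Phi=\gamma\eps\,W(s,t)+\frac{\eta}{1+\eta d}\,\big[\sigma(s)-\sigma(t)\big].
\end{equation}
Since $|z(x)|=1$, we also have $\eta\dot E\ge\Phi-\eps\sqrt\Phi\ge-\eps^2/4$. This gives the one-sided bound
\begin{equation}\label{slope}
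\dot\sigma(t)\lesssim\eps^2 .
\end{equation}

\paragraph{Threshold energy.}
For $0\le u<1$ introduce two positive semidefinite forms,
\[
\ip xy_u=\sum_Tu^{n(T)}x_Ty_T,\qquad [x,y]_u=\partial_u\ip xy_u ,
\]
with seminorms $|x|_u$ and $\|x\|_u$ respectively. They satisfy
\begin{equation}\label{levels}
\ip xy=\int_0^1[x,y]_u\,du,\qquad [z(x),z(y)]_u=d\,\ip xy_u^{d-1}\,[x,y]_u .
\end{equation}
The second identity is the derivative of $\ip{z(x)}{z(y)}_u=\ip xy_u^d$.

Let $g(a)=\sqrt d\,a^{(d-1)/2}$ and $E_*=\int_0^1g(a)\,da=2\sqrt d/(d+1)$, so that $\gamma=\sqrt d-E_*$. For a unit vector $x$, the function $a(u)=|x|_u^2$ increases strictly from $0$ to $1$, and $\|z(x)\|_u^2=g(a)^2a'$. Expanding the square therefore gives
\begin{equation}\label{defect}
E_*-E(x)=\int_0^1\frac{\|z(x)-g(a(u))x\|_u^2}{2g(a(u))}\,du\ \ge0 .
\end{equation}
The value $E_*$ is the threshold energy of \cite{CK}, which is also the algorithmic threshold of \cite{Subag,HS}. What we need is the exact remainder in \eqref{defect}. From $\lambda=(1+\eta d)E$ we obtain
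\begin{equation}\label{gap}
\sigma(t)=\gamma\eps+(1+\eta d)\,\big[E_*-E(x(t))\big]\ \ge\gamma\eps .
\end{equation}

\paragraph{Growth of perturbations.}
By proposition \ref{prop:limit}, $S(t)=\ip x{\mathsf nx}$, where $\mathsf n$ multiplies $x_T$ by $n(T)$. The map $\phi$ is also a continuous polynomial for the norm $\ip x{\mathsf nx}^{1/2}$. Indeed, the number of leaves is additive under $z$ and can only decrease under $Dz(x)^*$. So \eqref{flow} can be solved locally in this norm.

Additivity also gives $Dz(x)\mathsf nx=\mathsf nz(x)$ and $\ip{z(x)}{\mathsf nz(x)}=d\cdot S$. By the Cauchy--Schwarz inequality,
\[
\tfrac12\dot S=-\lambda S+(1+\eta)\ip x{\mathsf nz(x)}\le\sigma(t)S .
\]
Thus $S$ stays finite, and
\begin{equation}\label{growth}
\ln S(t)-\ln S(s)\le2\int_s^t\sigma(r)\,dr\qquad(t\ge s).
\end{equation}

\section{Response and minimal speed}\label{sec:speed}

At a frozen state with $\sigma\gg\eps^2$, the response would grow exponentially, contrary to \eqref{Rbound}. The next lemma finds how fast the state must move to prevent this. Here and below $\sigma_0$ is a small constant depending on $p$, and $\sigma$ without a time argument is a parameter.

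\begin{lemma}\label{lem:speed}
Let $\eps^{3/2}\le\sigma\le\sigma_0$. If $\sigma(t)\ge\sigma$ on an interval $I$ of length $2\sigma^{-9/8}$, then $\int_I\Phi\gtrsim\sigma^{5/2}|I|$.
\end{lemma}

\begin{proof}
Write $H=\sigma^{-9/8}$, $I=[t_0,t_0+2H]$, $\Omega=H^{-1}\int_I\Phi$ and $\alpha=\eta d$. We may assume $\Omega\le\sigma^{5/2}$. Since $(1+\eta)\sqrt d-2\sqrt\alpha\le\sqrt d\,\eps^2$, we have $\lambda(t)\le\lambda_0:=2\sqrt\alpha-\frac78\sigma$ on $I$. For $s<t$ in $I$,
\[
1-C(t,s)=\tfrac12|x(t)-x(s)|^2\le\tfrac12(t-s)\int_s^t\Phi\le\Omega H^2\le\tfrac12 .
\]
Hence $\ln C(t,s)\ge-(t-s)\int_s^t\Phi$.

Fix $\tau\le H$ and average the expansion \eqref{pairings} of $R(t+\tau,t)$ over $t\in[t_0,t_0+H]$. For a pair at times $t+s_i<t+s_j$, the average of $\int_{t+s_i}^{t+s_j}\Phi$ is at most $(s_j-s_i)\Omega$. Apply Jensen's inequality to each term. It shows that the averaged response is at least the time translation invariant sum $r(\tau)$ with damping $\lambda_0$ and pair weight $k(\tau)=\alpha e^{-(d-1)\Omega\tau^2}$. This sum solves
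\[
\dot r=-\lambda_0r+(kr)*r,\qquad r(0)=1 .
\]
By \eqref{Rbound}, $e^{-\lambda_0\tau}\le r(\tau)\le1$ on $[0,H]$.

For $\zeta\in[\sigma/4,\sigma/2]$ define the truncated Laplace transforms
\[
\tilde r(\zeta)=\int_0^Hr\,e^{-\zeta\tau}d\tau,\qquad \tilde m(\zeta)=\int_0^Hkr\,e^{-\zeta\tau}d\tau .
\]
Integrating the equation for $r$ gives $(\zeta+\lambda_0)\tilde r=1+\tilde m\tilde r+O(H^2e^{-\zeta H})$. The error is smaller than any power of $\sigma$, and $\tilde r\gtrsim1$. Therefore
\[
\frac1{\tilde r}+\tilde m\le2\sqrt\alpha-\frac\sigma4 .
\]
Since $k\gtrsim1$ on $[0,H]$, this implies $\tilde r\lesssim1$. Moreover $\tilde m\ge\alpha\tilde r-\alpha(d-1)\Omega\,\tilde r''$, so
\[
\alpha(d-1)\Omega\,\tilde r''\ge\frac\sigma4+\frac{(\sqrt\alpha\,\tilde r-1)^2}{\tilde r}.
\]
With $y=\tilde r-\alpha^{-1/2}$ this reads $\sigma+y^2\lesssim\Omega y''$.

We finish with the usual test function argument for such inequalities \cite{MP}. Take $\psi(\zeta)=\psi_0(\zeta/\sigma)^4$, where $\psi_0$ is a fixed smooth bump supported in $(\frac14,\frac12)$. Then $|\psi''|\lesssim\sigma^{-2}\sqrt\psi$. Two integrations by parts and Young's inequality give
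\[
\int(\sigma+y^2)\psi\le O(\Omega\sigma^{-2})\int|y|\sqrt\psi\le\int y^2\psi+O(\Omega^2\sigma^{-3}).
\]
Thus $\sigma^2\lesssim\Omega^2\sigma^{-3}$, which is the claim.
\end{proof}

\section{Structure of the states near threshold}\label{sec:static}

This section does not use the equation of motion. It concerns the set
\[
\M_\sigma=\{x\in\mathcal H:\ |x|=1,\ E(x)\ge E_*-\sigma\}.
\]
By \eqref{gap}, $x(t)\in\M_\sigma$ whenever $\sigma(t)\le\sigma$. By \eqref{defect}, every $x\in\M_\sigma$ satisfies
\begin{equation}\label{near}
\int_0^1\big\|z(x)-g(|x|_u^2)\,x\big\|_u^2\,du\le2\sqrt d\,\sigma .
\end{equation}

\subsection{One state: spread of tree sizes}

Near threshold, the logarithm of the number of leaves is spread over a range of at least order $\sigma^{-1/2}$.

\begin{lemma}\label{lem:spread}
Fix $q_0\in(0,1)$. There is $c=c(p,q_0)>0$ such that the following holds for $\sigma\le c$. If $x\in\M_\sigma$, $|x|^2_{e^{-\theta}}\le q_0/2$ and $|x|^2_{e^{-\theta'}}=q_0$, then $\ln(\theta/\theta')\ge c\,\sigma^{-1/2}$.
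\end{lemma}

\begin{proof}
Constants may depend on $q_0$. Put $a(u)=|x|_u^2$ and $G=g\circ a$. We may assume $a(e^{-\theta})=q_0/2$. For each tree $T$, let $U_T,U_T'$ be independent random variables with distribution function $u^{n(T)}$ on $[0,1]$. The left side of \eqref{near} equals
\[
\sum_T\mathbb E\big(z(x)_T-G(U_T)x_T\big)^2\ \ge\ \sum_Tx_T^2\,\mathrm{Var}\,G(U_T).
\]
By the Cauchy--Schwarz inequality,
\[
\sqrt\sigma\gtrsim\sum_Tx_T^2\,\mathbb E|G(U_T)-G(U_T')|=2\int_0^1\big[a(u)-a(u^2)\big]\,dG(u).
\]
The equality holds because $u$ separates $U_T$ from $U'_T$ with probability $2u^{n(T)}(1-u^{n(T)})$.

Divide $[e^{-\theta},e^{-\theta'}]$ into $m\le1+\log_2(\theta/\theta')$ intervals $[v_j,v_{j+1}]$ with $v_{j+1}^2\le v_j$. Put $\mu_j=a(v_{j+1})-a(v_j)$. On the $j$th interval, $a(u)-a(u^2)\ge a(u)-a(v_j)$ and $dG\gtrsim da$. Hence $\sum_j\mu_j^2\lesssim\sqrt\sigma$. Since $\sum_j\mu_j=q_0/2$, it follows that $m\gtrsim\sigma^{-1/2}$.
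\end{proof}

\subsection{Two states: rigidity}

Two nearby states of $\M_\sigma$ are almost proportional, except on their largest trees.

\begin{lemma}\label{lem:rigid}
Let $\sigma\le\sigma_0$ and $\delta=\sigma^{1/6}$. Let $x,y\in\M_\sigma$ with $|x-y|\le\delta$, and put $\omega(u)=1-|x|_u^2+\delta^2$. There is a number $\kappa=1+O(\delta^2)$ such that
\begin{align}
|y-\kappa x|_u&\lesssim\delta^3/\omega(u)\qquad\text{for all }u,\label{r1}\\
|z(y)-z(x)-\sqrt d\,(y-x)|&\lesssim\delta^2,\label{r2}\\
\ip{y-x}{z(x)-\sqrt d\,x}&=\gamma(1-\kappa)+O(\delta^3).\label{r3}
\end{align}
\end{lemma}

\begin{proof}
Write $a=|x|_u^2$, $b=|y|_u^2$ and $c=\ip xy_u$, with primes for derivatives in $u$. Define
\[
k=\frac ca,\qquad \rho=\frac c{\sqrt{ab}},\qquad Y=|y-kx|_u^2=b(1-\rho^2).
\]
Then $Y\le\delta^2$ and $Y'=b'-2kc'+k^2a'=\|y-kx\|_u^2\ge0$. Let $a(u_1)=\frac14$. On $[u_1,1)$ we have $b\ge\frac18$, $\frac12\le k\le2$ and $0<\rho\le1$. In particular $1-\rho^{d-1}\asymp Y$ there; this uses $p\ge3$.

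\emph{Step 1: a differential inequality.} Let $u\ge u_1$. By \eqref{levels},
\[
\Big\|\frac{z(y)}{g(b)}-k\frac{z(x)}{g(a)}\Big\|_u^2=b'-2k\rho^{d-1}c'+k^2a'=Y'+2kc'(1-\rho^{d-1}).
\]
By the triangle inequality the left side is at most $(\sqrt{Y'}+\beta)^2$, where
\[
\beta=\Big\|y-\frac{z(y)}{g(b)}\Big\|_u+2\Big\|x-\frac{z(x)}{g(a)}\Big\|_u .
\]
From \eqref{near} we have $\int_{u_1}^1\beta^2\lesssim\sigma$. Since $2kc'=b'+k^2a'-Y'\ge a'/4-Y'$, we conclude that
\begin{equation}\label{ode}
Ya'\lesssim YY'+\beta\sqrt{Y'}+\beta^2 .
\end{equation}

\emph{Step 2: a weighted estimate.} Integration by parts gives
\[
I:=\omega(u_1)^2Y(u_1)+\int_{u_1}^1\omega^2Y'=\delta^4Y(1)+2\int_{u_1}^1\omega Ya' .
\]
Multiply \eqref{ode} by $\omega$ and integrate. The Cauchy--Schwarz inequality gives $\int\omega YY'\le\delta^3\sqrt I$ and $\int\omega\beta\sqrt{Y'}\lesssim\sqrt{\sigma I}$. Hence $I\lesssim\sigma+\sqrt{\sigma I}$, and so $I\lesssim\sigma$.

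Now set $\kappa=k(u_1)$ and $v=y-\kappa x$. Then $\int_0^{u_1}\|v\|_u^2\,du=Y(u_1)$. For $u\ge u_1$,
\[
\tfrac14(k(u)-\kappa)^2\le|y-k(u)x|_{u_1}^2\le Y(u),
\]
so that $\|v\|_u^2\le2Y'+8Ya'$. The two expressions for $I$ then yield
\begin{equation}\label{weighted}
\int_0^1\omega^2\|v\|_u^2\,du\lesssim\sigma=\delta^6 .
\end{equation}

\emph{Step 3: consequences.} As $\omega$ is decreasing, \eqref{weighted} implies \eqref{r1}. In particular $|v|\lesssim\delta$. Also, for every $u$,
\[
|\ip vx_u|\le\Big(\int_0^1\omega^2\|v\|_{u'}^2\,du'\Big)^{1/2}\Big(\int_0^1\frac{da}{(1-a+\delta^2)^2}\Big)^{1/2}\lesssim\delta^2 .
\]
Since $\ip vx=1-\frac12|x-y|^2-\kappa$, we get $\kappa=1+O(\delta^2)$.

It follows that $b-a=(\kappa^2-1)a+2\kappa\ip vx_u+|v|_u^2=O(\delta^2)$. Hence $|\sqrt b-\sqrt a|\lesssim\delta^2$ for $u\ge u_1$. For $u\le u_1$ the same bound follows from $|y-x|_u\le|v|_u+|\kappa-1|$ and \eqref{r1}. Thus for all $u$
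\[
|g(b)-g(a)|\lesssim\delta^2,\qquad |g(a)-\sqrt d|\lesssim\omega .
\]
For each $u$, the vector in \eqref{r2} equals
\[
[z(y)-g(b)y]-[z(x)-g(a)x]+[g(b)-g(a)]\,y+[g(a)-\sqrt d]\,[v+(\kappa-1)x].
\]
Take $\|\cdot\|_u^2$ and integrate over $u$, using \eqref{near} and \eqref{weighted}. This proves \eqref{r2}. Finally, the left side of \eqref{r3} equals
\[
\int_0^1[y-x,\,z(x)-g(a)x]_u\,du+\int_0^1(g(a)-\sqrt d)\,[v,x]_u\,du+(\kappa-1)(E_*-\sqrt d).
\]
The first term is $O(\delta^4)$ by \eqref{near}, the second is $O(\delta^3)$ by \eqref{weighted}, and the third is $\gamma(1-\kappa)$.
\end{proof}

\subsection{Paths: work and loss of memory}

Along a path in $\M_\sigma$, the work $W$ determines the factor by which the older part of the state shrinks.

\begin{lemma}\label{lem:path}
Let $x(r)$, $s\le r\le t$, be a $C^1$ path in $\M_\sigma$ of length $L$.
\begin{enumerate}
\item[(a)] For every $\sigma>0$, $|W(s,t)|\lesssim\sigma^{1/6}L+\sigma^{1/3}$.
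\item[(b)] Fix $A>0$ and let $\sigma$ be small enough in terms of $p$ and $A$. Suppose that $L\le A\sigma^{-1/4}$, and that for all $r\in[s,t]$
\[
|W(s,r)|\le A,\qquad e^{-2W(s,r)}|x(s)|_u^2\le1-\sigma^{1/30}.
\]
Then $|x(t)-e^{-W(s,t)}x(s)|_u\lesssim\sigma^{1/20}$, with a constant depending on $p$ and $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\sigma>\sigma_0$, part (a) follows from $|W|\le L/\gamma$. Otherwise cut the path into at most $L/\delta+1$ pieces of length at most $\delta=\sigma^{1/6}$. Consider one piece, from $x$ to $y$, with work $W$. Apply \eqref{r2} to each point of the piece, and then \eqref{r3} to its end point:
\begin{align*}
\gamma W&=\ip{y-x}{z(x)}+\tfrac12\sqrt d\,|y-x|^2+O(\delta^3)\\
&=\ip{y-x}{z(x)-\sqrt d\,x}+O(\delta^3)=\gamma(1-\kappa)+O(\delta^3).
\end{align*}
So $W=O(\delta^2)$, and summing over the pieces proves (a). It also follows that $e^{-W}=\kappa+O(\delta^3)$. By \eqref{r1},
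\[
|y-e^{-W}x|_u\lesssim\sigma^{1/2-1/30}\qquad\text{provided }|x|_u^2\le1-\tfrac12\sigma^{1/30}.
\]
In case (b) there are $O(\sigma^{-5/12})$ pieces, and the error from each is later multiplied by at most $e^{2A}$. As long as the proviso has held, the accumulated error is therefore
\[
O(\sigma^{1/2-1/30-5/12})=O(\sigma^{1/20}).
\]
This is much smaller than $\sigma^{1/30}$, so the proviso holds at the start of the next piece. Induction completes the proof.
\end{proof}

\section{Quantitative results}\label{sec:quant}

\subsection{General bounds}

\begin{proof}[Proof of theorem \ref{thm:general}]
The bound $\sigma(t)\ge\gamma\eps$ is \eqref{gap}. Lemma \ref{lem:speed} with $\sigma=\gamma\eps$, applied to consecutive intervals, gives $\overline\Phi(t)\gtrsim\eps^{5/2}$ for large $t$.

Let $\bar\sigma=\limsup\sigma(t)$. Since $\lambda\ge0$, we have $\bar\sigma\le2\sqrt d$. Put $\sigma=\min(\bar\sigma/2,\sigma_0)\asymp\bar\sigma$. Suppose that $\sigma\ge A\eps^{12/13}$ for a large constant $A$; we derive a contradiction.

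Choose $t_n\to\infty$ with $\sigma(t_n)\to\bar\sigma$. Let $I=[s_n,t_n]$ have length $2\sigma^{-9/8}$. By \eqref{slope}, the function $\sigma(\cdot)$ can increase on $I$ by at most $O(\eps^2\sigma^{-9/8})$, which is below $\sigma/2$ if $A$ is large. So for large $n$ we have $\sigma\le\sigma(t)\le2\bar\sigma$ on $I$.

By lemma \ref{lem:speed}, $D:=\int_I\Phi\gtrsim\sigma^{5/2}|I|\asymp\sigma^{11/8}$. The length of the path on $I$ is at most $(|I|D)^{1/2}\lesssim\sigma^{-5/4}D$. Lemma \ref{lem:path}(a) gives
\[
\eps|W(s_n,t_n)|\lesssim\eps\big(\sigma^{-13/12}D+\sigma^{1/3}\big)\lesssim\eps\,\sigma^{-13/12}D\le A^{-13/12}D .
\]
For $A$ large, \eqref{balance} now shows that $\sigma(s_n)-\sigma(t_n)\gtrsim\sigma^{11/8}$. This contradicts the definition of $\bar\sigma$. Hence $\bar\sigma\lesssim\eps^{12/13}$.

Finally, apply \eqref{balance} and lemma \ref{lem:path}(a) on $[s,t]$, with $s$ large and fixed. As $t\to\infty$,
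\[
\overline\Phi(t)\lesssim\eps\,\bar\sigma^{1/6}\,\overline\Phi(t)^{1/2}+o(1).
\]
So $\overline\Phi(t)\lesssim\eps^2\bar\sigma^{1/3}\lesssim\eps^{30/13}$ for large $t$.
\end{proof}

\subsection{Sharp exponents}

It is convenient to measure time by the dissipated energy, and we set
\[
w(s,t)=\frac1{\gamma\eps}\int_s^t\Phi .
\]

\begin{proof}[Proof of theorem \ref{thm:main}]
Constants may now depend on $K$. Put $\sigma=2\limsup\sigma(t)$. By theorem \ref{thm:general}, $\eps\lesssim\sigma\lesssim\eps^{12/13}$, so $\sigma$ is small. Let $B=(K+1)/\gamma$. By \eqref{settle}, \eqref{gap} and \eqref{balance}, there is a time $t_0$ such that
\begin{equation}\label{late}
\sigma\lesssim\sigma(t)\le\sigma,\qquad |W(s,t)-w(s,t)|\le B\qquad(t\ge s\ge t_0).
\end{equation}
Lemma \ref{lem:speed} gives, for the same times,
\begin{equation}\label{clock}
t-s\lesssim\sigma^{-5/2}\int_s^t\Phi+\sigma^{-9/8}.
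\end{equation}

Define $t_1<t_2<\dots$ by $w(t_j,t_{j+1})=B+1$. Each interval $[t_j,t_{j+1}]$ has $\int\Phi\asymp\eps\lesssim\sigma$. By \eqref{clock} its duration is $O(\sigma^{-3/2})$. By the Cauchy--Schwarz inequality, the length of the path on it is $O(\sigma^{-1/4})$. By \eqref{late}, for $r$ in this interval,
\[
-B\le W(t_j,r)\le2B+1,\qquad W(t_j,t_{j+1})\ge1 .
\]

Let $q_0=e^{-2B}/2$, and define $\theta_j>0$ by $q_{t_j}(e^{-\theta_j})=q_0$. Lemma \ref{lem:path}(b) applies on $[t_j,t_{j+1}]$ with $u=e^{-\theta_j}$. It gives
\[
q_{t_{j+1}}(e^{-\theta_j})\le\big(e^{-1}\sqrt{q_0}+O(\sigma^{1/20})\big)^2\le q_0/2 .
\]
Lemma \ref{lem:spread}, applied to $x(t_{j+1})$, then gives $\ln(\theta_j/\theta_{j+1})\gtrsim\sigma^{-1/2}$. By Jensen's inequality $q_t(e^{-\theta})\ge e^{-\theta S(t)}$, so $S(t_j)\ge\ln(1/q_0)/\theta_j$. For large $j$ we obtain
\begin{equation}\label{budget}
j\,\sigma^{-1/2}\lesssim\ln S(t_j)\lesssim\sigma t_j ,
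\end{equation}
where the upper bound is \eqref{growth}.

Since $\int_{t_0}^{t_j}\Phi\asymp\eps j$ and the spacings $t_{j+1}-t_j$ are bounded, \eqref{clock} and \eqref{budget} give
\[
\sigma^{5/2}\lesssim\overline\Phi(t)\lesssim\eps\,\sigma^{3/2}
\]
for large $t$. Hence $\sigma\asymp\eps$ and $\overline\Phi(t)\asymp\eps^{5/2}$.

It follows that $t_j\asymp j\eps^{-3/2}$, and \eqref{budget} becomes $\ln S(t_j)\asymp\eps t_j$. For $t_j\le t\le t_{j+1}$, inequality \eqref{growth} places $\ln S(t)$ between $\ln S(t_{j+1})-O(\eps^{-1/2})$ and $\ln S(t_j)+O(\eps^{-1/2})$. Thus $\Lambda(t)\asymp\eps$ for large $t$.
\end{proof}

\subsection{Time domain}

\begin{proof}[Proof of theorem \ref{thm:corr}]
Theorem \ref{thm:main} applies with $K=0$. We keep the notation of its proof, so $\sigma\asymp\eps$. Since $\lambda(t)$ converges, \eqref{balance} lets us increase $t_0$ until $|W(s,t)-w(s,t)|\le\sigma$ for all $t\ge s\ge t_0$.

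Fix $s\ge t_0$ and choose $u$ with $|x(s)|_u^2=1-2\sigma^{1/30}$. If $w(s,t)\le1$, the path has length $O(\sigma^{-1/4})$ as before, and $W(s,r)\ge-\sigma$ for $r\in[s,t]$. Lemma \ref{lem:path}(b) therefore gives
\begin{equation}\label{decay}
|x(t)-e^{-w(s,t)}x(s)|_u\lesssim\sigma^{1/20}.
\end{equation}
When $w(s,t)$ reaches $1$ we have $|x(t)|_u\le\frac12$, so the lemma applies again with the same $u$. Each further unit of $w$ multiplies the earlier errors by $e^{-1}$. They form a geometric series, and \eqref{decay} holds for all $t\ge s$.

The form $\ip\cdot\cdot-\ip\cdot\cdot_u$ is positive semidefinite. Hence
\[
|C(t,s)-\ip{x(t)}{x(s)}_u|\le(1-|x(s)|_u^2)^{1/2}\lesssim\sigma^{1/60}.
\]
Together with \eqref{decay} this proves \eqref{law}. The order of $\gamma\eps/\overline\Phi$ follows from theorem \ref{thm:main}. If $\Phi(t)$ converges, then $w(s,t)=(1+o(1))(t-s)/\tau$ as $s\to\infty$, uniformly in $t$. This gives the last statement.
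\end{proof}

\section{Discussion and Conclusion}

For the linear dynamics of \cite{BSO}, the crossover near symmetry is governed by a single random matrix. For $p\ge3$ the Jacobian changes as the state moves, and the steady state has two long time scales. Under the assumptions of theorem \ref{thm:corr}, nearby trajectories separate in a time of order $\eps^{-1}$, whereas the state is forgotten only after a time of order $\eps^{-3/2}$. Lemma \ref{lem:spread} explains the ratio: renewing a state near threshold takes at least of order $\eps^{-1/2}$ Lyapunov times.

Equation \eqref{law} has the multiplicative form that Cugliandolo and Kurchan \cite{CK} proposed for the ageing regime of the symmetric model. Their analysis leaves the parametrization of time undetermined. In the driven system it is the dissipated energy, divided by the explicit constant $\gamma\eps$. If one regards the amplitude $\sqrt\eps$ of the non-conservative force as a stress, as in \cite{BBK}, the relaxation time varies as the inverse cube of the stress.

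The main gap is condition \eqref{settle}, which we have not derived from the dynamics. Its role is to exclude long stretches over which the work $W$ is negative, so that the system retraces its history. Theorem \ref{thm:general} bounds the late fluctuations of $\lambda$ by $O(\eps^{12/13})$. Improving this to $O(\eps)$ would make theorem \ref{thm:main} unconditional.

We have also not determined the prefactors, or the scaling functions of the transient observed in \cite{FPRU,FU}. The same exponents for the velocity and the relaxation time are seen numerically in a mixed model and in a neural network \cite{FU}. Our proof does not cover these cases, or positive temperature. It relies on \eqref{gap}, which ties marginal stability to the largest reachable energy.

\appendix
\section{Thermodynamic limit}\label{app}

We prove proposition \ref{prop:limit} by Gaussian conditioning, a method due in this context to Bolthausen \cite{Bolthausen}.

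Allow the leaves of the trees to carry one of $m$ labels, and define $z$ and $\phi$ as before. Call the $m$ single-leaf unit vectors \emph{seeds}. In $\mathbb R^N$, take as seeds $m$ orthonormal vectors independent of $\phi$. In either space, consider a finite sequence $y^1,y^2,\dots$ in which each term is a fixed linear combination of the seeds and of the earlier $\phi(y^j)$. We claim that the Gram matrix of the seeds and the $\phi(y^j)$ in $\mathbb R^N$ converges in probability to the one in tree space.

With probability tending to one, $\phi$ is Lipschitz on bounded subsets of $\mathbb R^N$, with constants independent of $N$. This is the standard net bound on the norm of a Gaussian tensor. We may therefore add to each $y^j$ a small multiple of a seed of its own, and remove it at the end. The $y^j$ are then linearly independent in tree space, and the matrix $Q=(\ip{y^i}{y^j}^d)$ is positive definite.

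Suppose that the claim holds for $y^1,\dots,y^k$. The covariance \eqref{cov} is the operator
\[
\mathcal K(y,y')w=\ip y{y'}^dw+\eta d\,\ip y{y'}^{d-1}\ip yw\,y' .
\]
Given the first $k$ values, $\phi(y^{k+1})$ is Gaussian with mean $\sum_{j\le k}\mathcal K(y^{k+1},y^j)w^j$, where
\begin{equation}\label{regress}
\sum_{j\le k}\mathcal K(y^i,y^j)w^j=\phi(y^i),\qquad i\le k .
\end{equation}
The operator in \eqref{regress} is at least $\eps\,Q\otimes\mathrm{Id}$, and it preserves the span of the known vectors. So the $w^j$ lie in that span, with coefficients that depend continuously on its Gram matrix.

The conditional covariance is bounded. On the orthogonal complement of $y^1,\dots,y^{k+1}$ it equals $\varsigma^2\mathrm{Id}$, where $\varsigma^2$ is the Schur complement in $Q$ of its leading $k\times k$ block, taken at index $k+1$. Hence the fluctuating part of $\phi(y^{k+1})$ has norm tending to $\varsigma$, and vanishing overlaps with the known vectors.

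We check that the same recursion holds exactly in tree space. Let $w^1,\dots,w^k$ be the dual basis of $z(y^1),\dots,z(y^k)$ in their span. Let $V$ be the span of these vectors and the seeds. It is also spanned by the seeds and $\phi(y^1),\dots,\phi(y^k)$. Every $y\in V$ is a combination of seeds plus $\sum_j\ip y{w^j}z(y^j)$. The projection of $z(y)$ on $V$ is $\sum_j\ip y{y^j}^dw^j$. By \eqref{zrules},
\[
\phi(y)=\sum_{j\le k}\mathcal K(y,y^j)w^j+z(y)^\perp,\qquad y\in V,
\]
where $z(y)^\perp$ is orthogonal to $V$. For $y=y^i$ with $i\le k$ the last term vanishes, which gives \eqref{regress}. For $y=y^{k+1}$ it has norm $\varsigma$. This proves the claim by induction.

Now apply the claim to the Euler scheme for \eqref{flow}, using in both spaces the values of $\lambda$ computed in tree space. By the claim, these values agree asymptotically with $\ip{y^k}{\phi(y^k)}$ in $\mathbb R^N$. By the Lipschitz bound and Gronwall's inequality, the scheme approximates \eqref{dyn} and \eqref{flow} on bounded time intervals, uniformly in large $N$. Letting $N\to\infty$ and then the step size tend to zero proves the convergence of $\lambda$, $C$ and $\Phi$. The argument applies jointly to two copies of the system.

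Finally, a unit vector $e\in\mathbb R^m$ defines an isometry from unlabelled to labelled trees, which multiplies $x_T$ by one component of $e$ for each leaf. This isometry commutes with $\phi$. It therefore maps the solution of \eqref{flow} to the solution started from the combination $e$ of seeds. The solutions started from $e$ and $e'$ have overlap $\sum_Tx_T(t)^2(e\cdot e')^{n(T)}$, which is the stated formula for $q_t$. \qed

\end{document}
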